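# Structural Balance and Long-Run Prosperity in Power–Strategy Dynamics with State Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Mei introduced coevolutionary power–strategy dynamics on signed networks and asked which arrangement of conflicts best supports prosperity. Their simulations pointed to structural balance. We answer the question for the dynamics perturbed by state collapse: a country hit by a shock larger than its safety margin restarts with unit power, and all allocations to and from it lapse. Shocks may be arbitrarily infrequent, and their law is assumed long-tailed with finite moments, for example lognormal. On every fixed signed network, as the power cap $K$ grows, the stationary distribution concentrates on states in which a maximum independent set of the hostility graph has power $K$ and every other country has power $o(K)$. This determines the limiting average power and Gini coefficient exactly. When all countries have equally many enemies, both attain their best possible values precisely when the hostile relations are balanced. The effect also holds at a large fixed cap in arbitrarily large networks. On random regular hostility graphs of large fixed degree, average power is close to $K/2$ in the bipartite ensemble and a small fraction of $K$ in the unrestricted ensemble, although the two have the same local limit.

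**Index Terms:** Signed networks, network games, structural balance, stochastic stability, independent sets.

## I. Introduction

### A. Background and motivation

In the coevolutionary power–strategy (COPS) dynamics of Zhang, Li and Mei [1], countries divide their power among themselves, their friends and their enemies. Safe countries grow, and countries in danger decline. The model was built to compare signed networks by the prosperity and inequality they produce. It is proved in [1] that the dynamics reach an equilibrium, and simulations there suggest that less frustrated networks end up richer and more equal.

A difficulty in turning this into a theorem is that the equilibrium reached depends on the initial state and on chance. For instance, the state in which nobody has any power is an equilibrium on every network. The usual remedy in evolutionary game theory is to add a small persistent perturbation and study the stationary distribution. We use a perturbation that gives the safety margin a direct meaning: it is the largest shock a country can survive.

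### B. Literature review

Power-allocation games on signed graphs are due to Li and Morse [2]; see also [3]. The closest earlier work is [1], whose evidence on network structure is numerical. Structural balance goes back to [4] and is surveyed in [5].

Equilibrium selection by rare perturbations was developed in [6], [7]. It has been applied to hegemony and the balance of power in other models of conflict [8], [9]. The nearest selection result is that of Boncinelli and Pin [10]: in best-shot network games, errors made only by contributors select the largest independent sets. The last step of our proof of Theorem 1 is a resistance count of that type. In the COPS dynamics, however, no rule forbids two enemies from both being strong, the state space grows with $K$, and weak countries collapse at a nonvanishing rate. The exclusion between strong enemies must be derived from the strategy updates.

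Ordering on one side of a bipartite graph is well known for the hard-core model [11], [12], which is reversible and has an explicit stationary law. Our chain is not reversible, and we have no formula for its stationary law. For large networks we combine a comparison of entry and exit probabilities, in the spirit of Ellison [13], with the unique-neighbor argument used for expander codes [14].

### C. Statement of contributions

All results concern the COPS dynamics with collapse, under Assumption 1 on the shocks.

First, we find the long-run distribution of power on every fixed network as $K\to\infty$. Let $\alpha$ be the largest number of pairwise non-hostile countries among the $n$. Average power divided by $K$ tends to $\alpha/n$, and the Gini coefficient tends to $1-\alpha/n$.

Second, we determine what this limit says about structural balance. If conflicts are evenly spread, the loss of prosperity lies between two multiples of the frustration of the hostile relations. If only the total number of conflicts is fixed, balanced networks need not be optimal.

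Third, we separate bipartite from unrestricted random regular hostility graphs when the degree and the cap are large but fixed and $n\to\infty$. Long-run prosperity is therefore not determined by the local structure of the network.

### D. Organization

Section II sets up the model. Section III treats a fixed network, and Section IV treats large networks. Section V concludes. Three lemmas are proved in the appendices.

## II. Model: Power–Strategy Dynamics with Collapse

### A. Basic notations and definitions

Let $\mathcal V=\{1,\dots,n\}$. Country $i$ has friends $\mathcal F_i\ni i$ and enemies $\mathcal A_i$. These sets are disjoint, and both relations are symmetric. The *hostility graph* $H$ joins enemies. Edges, degrees and distances refer to $H$, and $\Delta\ge1$ bounds its degrees. Write $\mathcal A(J)=\bigcup_{i\in J}\mathcal A_i$.

A set is *independent* if it contains no pair of enemies. An independent set is *maximal* if it cannot be extended, and *maximum* if it has the largest possible size $\alpha$.

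The *frustration* $f$ is the minimum, over partitions into two factions, of the number of hostile relations within factions plus friendly relations between them. The network is *balanced* if $f=0$. Let $f^-\le f$ be the frustration of the hostile relations alone. Then $f^-=0$ exactly when $H$ is bipartite.

### B. Model setup

*Strategies and safety:* A strategy matrix $X\in\mathbb N^{n\times n}$ has $x_{ij}=0$ for $j\notin\mathcal F_i\cup\mathcal A_i$. Its row sums $p_i\le K$ are the powers. The safety margin of $i$ is
$$s_i=\sum_{j\in\mathcal A_i}x_{ij}+\sum_{j\in\mathcal F_i}x_{ji}-\sum_{j\in\mathcal A_i}x_{ji}.$$
Country $i$ is *safe*, *precarious* or *in danger* according as $s_i$ is positive, zero or negative. Put $u_{ji}=1$ if $j\in\mathcal F_i$ and $s_j\ge0$, or if $j\in\mathcal A_i$ and $s_j\le0$. Otherwise put $u_{ji}=0$. The utility of $i$ is $u_i=\sum_j u_{ji}+n\mathbb 1_{\{s_i\ge0\}}$.

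*COPS update [1]:* The power of the activated country $i$ changes by $\operatorname{sgn}(s_i)$, truncated to $[0,K]$. Its new row is uniform among the following candidates with that row sum.

- **Rule 1.** For $j\ne i$, the entry $x_{ij}$ may not increase if $u_{ji}=1$, and may increase by at most $|s_j|$ otherwise. Rows obeying this are admissible.
- **Rule 2.** If some admissible rows raise $u_i$, they are the candidates.
- **Rule 3.** Otherwise the candidates are the admissible rows that preserve $u_i$, raise no attack, and leave support for other countries unchanged. If there are none, all admissible rows preserving $u_i$ are candidates.
- **Rule 4.** If there is still no candidate, all admissible rows are candidates.

**Definition 1 (COPS dynamics with collapse).** At each step a uniformly random country $i$ is activated and draws an independent shock $\xi\in\mathbb N$. If $\xi\le\max\{s_i,0\}$, it makes a COPS update. Otherwise it *collapses*: every $j\neq i$ moves $x_{ji}$ to $x_{jj}$, and row $i$ is reset to $x_{ii}=1$ with all other entries zero.

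**Assumption 1.** The tail $q(s)=\mathbb P(\xi>s)$ does not depend on $K$ or $n$. It satisfies $0<q(s)<1$ for $s\ge0$, and $q(s+1)/q(s)\to1$ as $s\to\infty$. All moments of $\xi$ are finite.

For example, $\xi$ may be zero with probability arbitrarily close to one, and otherwise a rounded lognormal or stretched-exponential variable. A step differs from a COPS update with probability at most $q(0)$.

### C. Calm matrices and the stationary distribution

Call $X$ *calm* if all powers are positive, nobody is in danger, and nobody supports another country. In a calm matrix, $s_i=p_i-\sum_{j\in\mathcal A_i}x_{ji}\in[0,p_i]$.

**Lemma 1.**

1. Calm matrices remain calm. The chain has a unique stationary distribution $\pi$, which is supported on calm matrices and is the limiting law from every initial state.
2. In a calm matrix, a COPS update of $i$ changes no safety state outside $\mathcal A_i$. It is either *aggressive*, raising the number of precarious enemies of $i$, or *quiet*, changing no safety state.
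3. Such an update is aggressive if some $R\subseteq\mathcal A_i$ has $\sum_{j\in R}p_j\le p_i$ and $i$ has fewer than $|R|$ precarious enemies.

*Proof.* In a calm matrix Rule 1 forbids new support and forbids pushing an enemy into danger. Thus an admissible row preserves calmness and the sign of $s_i$, and changes $u_i$ by the change in the number of precarious enemies. A collapse only removes attacks and leaves the collapsed country safe, so it also preserves calmness.

If Rule 2 does not apply, the first set in Rule 3 is nonempty, since $i$ can keep its allocations and put any new power in $x_{ii}$. A row in that set makes no new enemy precarious. As it preserves $u_i$, it releases none either. This proves 2). For 3), allocate $x_{ij}+s_j\le p_j$ to each $j\in R$ and keep the remainder. This row is admissible and raises $u_i$.

From any state, with positive probability all countries collapse in turn, which produces the identity matrix. That matrix is calm and has a self-loop. This proves 1). ∎

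Define *prosperity* and *inequality* by
$$\Phi_K=\mathbb E_\pi\frac{\sum_i p_i}{nK},\qquad \Gamma_K=\mathbb E_\pi\frac{\sum_{i,j}|p_i-p_j|}{2n\sum_i p_i}.$$
These are also the almost-sure time averages of normalized power and of the Gini coefficient. From now on all matrices are calm.

## III. Long-Run Distribution of Power

### A. Selection of maximum independent sets

Put $\varepsilon=q(K)$ and $\lambda=\ln(1/\varepsilon)$. Assumption 1 gives $\ln K=o(\lambda)$ and $\lambda=o(K)$. Choose integers $L=L(K)$ with
$$\lambda=o(L),\quad L=o(K),\quad q(2L)=\varepsilon^{o(1)},\quad q(K-2\Delta L)=\varepsilon^{1-o(1)}.\tag{1}$$
Such a choice exists. The increments of $\ln q$ tend to zero, so the last three conditions hold for $L=\lceil C\lambda\rceil$ with any fixed $C$, and we may let $C$ grow slowly.

**Definition 2.** A country is *great* if it has power $K$ and all its enemies have power at most $L$. The set of great countries is $\mathcal G$.

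For large $K$ the set $\mathcal G$ is independent. If it is maximal, all other countries have power at most $L$.

**Theorem 1 (Selection).** Fix a signed network and let Assumption 1 hold. As $K\to\infty$,
$$\pi(\mathcal G=I)=\varepsilon^{\alpha-|I|+o(1)}$$
for every maximal independent set $I$, and $\mathcal G$ is a maximum independent set with probability at least $1-\varepsilon^{1-o(1)}$. Consequently,
$$\Phi_K\to\frac\alpha n,\qquad \Gamma_K\to1-\frac\alpha n.$$

The proof has three steps.

1. A bounded pattern of activations forces one of two enemies to collapse, unless both are already strong.
2. Hence a great country is unlikely to fall, while a country with weak enemies is likely to rise.
3. Passing from a maximal independent set $I$ to another one $J$ then costs $|I\setminus J|$ large shocks.

### B. Local estimates

Give each country a rate-one Poisson clock whose rings carry independent shocks. This leaves $\pi$ unchanged. In this subsection $K$ is large, and all estimates are uniform over networks of maximum degree at most $\Delta$, whatever their size. A quantity is *negligible* if it is $O(\varepsilon^r)$ for every $r$. By (1), $e^{-cL}$ is negligible for each fixed $c>0$.

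The first lemma is the source of the exclusion between enemies. It is proved in Appendix I.

**Lemma 2 (Duel).** For each edge $\{i,j\}$ there is a word of countries, of length bounded in terms of $\Delta$, with the following property. Suppose $\min\{p_i,p_j\}\le K/2$. If the next rings within distance 3 of the edge spell this word and all carry shocks at least 2, then $i$ or $j$ collapses during the word.

A *slot* is an interval $[t,t+1)$ with $t$ an integer. A *duel* on an edge is a slot whose rings within distance 3 of the edge are exactly those in Lemma 2. Different slots are duels independently, with probability bounded below in terms of $\Delta$ and $q$.

An edge is *regular* on a time interval if every subinterval of length $L/3$ contains a duel on it and at most $2L/3$ rings of each endpoint. On an interval of length at most $\varepsilon^{-3}$, irregularity has negligible probability, by Poisson tail bounds and a union bound. A country is *undisturbed* on an interval if all its edges are regular there and it receives no shock above $K-2\Delta L$.

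**Lemma 3 (Separation and persistence).**

1. For any edge, calm initial state and time $t\ge\varepsilon^{-2}$, the probability that both endpoints have power above $L$ at time $t$ is negligible. The same holds under $\pi$.
2. Suppose $i$ is great at time $t$ and undisturbed on $[t,t']$, where $t'\ge t+L/3$. Then its enemies have power at most $2L$ throughout, and $i$ is great at time $t'$.

*Proof.* 1) Outside a negligible event, the edge is regular on $[t-\varepsilon^{-2},t]$ and some endpoint receives a shock above $K$ there, and so collapses. A collapsed endpoint has power at most $1+2L/3\le L$ for the next $L/3$ units of time. Unless time $t$ arrives first, that period contains a duel and hence another collapse. Induction gives the claim at time $t$, and stationarity gives it under $\pi$.

2) Consider the process before the first collapse of $i$. Each enemy has power at most $L+2L/3$ until time $t+L/3$. Every duel with $i$ collapses that enemy, so afterwards its power is at most $1+2L/3\le L$. Thus $s_i\ge K-2\Delta L$ throughout, and $i$ cannot collapse. ∎

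We next describe how a country rises. Let $m=\lceil\sqrt\lambda\rceil$. Take an independent set $J$ and *levels* $b_j\in\{2L,K\}$ for $j\in\mathcal A(J)$. A slot is an *ignition* of $J$ if:

- each $j\in\mathcal A(J)$ rings exactly once, in the first half of the slot, with a shock above $b_j$;
- each $i\in J$ rings exactly $m$ times, all in the second half, with zero shocks.

Since $m\ln m=o(\lambda)$, its probability is
$$\varepsilon^{\,z+o(1)|J|},\qquad z=|\{j:b_j=K\}|.\tag{2}$$
The ignition is *effective* if $p_j\le b_j$ for all $j\in\mathcal A(J)$ at its start. In that case all these enemies collapse, so the members of $J$ are safe and grow. The slot ends with power 1 on $\mathcal A(J)$ and power at least $m$ on $J$.

**Lemma 4 (Ascent).** For each country $i$ and integer $t$ there is an event $\Lambda(i,t)$ of probability $1-o(1)$, determined by the rings and shocks within distance 4 of $i$ during $[t,t+2K]$, with the following property. If at time $t$ we have $p_i\ge m$ and every enemy of $i$ has power 1, then on $\Lambda(i,t)$ country $i$ is great at time $t+2K$.

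The proof is in Appendix II. A *launch* of $i$ is an ignition of $\{i\}$ with all levels $2L$, followed immediately by the event $\Lambda$. It lasts $2K+1$ units of time and has probability at least some $\rho=\varepsilon^{o(1)}$. Set
$$T=(2K+1)\lceil K/\rho\rceil+L=\varepsilon^{-o(1)}.$$
*Block* $k$ is the interval $[kT,(k+1)T]$. It consists of $\lceil K/\rho\rceil$ *trials* of length $2K+1$ and a final period of length $L$. Country $i$ *fails* in a block if it is disturbed there or if no trial is a launch of $i$. Failure depends only on rings and shocks, and not on the state.

**Lemma 5 (Blocks).**

1. Suppose $i$ does not fail in a block. If $i$ is great at its start, its enemies have power at most $2L$ throughout. If its enemies have power at most $2L$ throughout, $i$ is great at its end.
2. There is $\beta=\varepsilon^{1-o(1)}$ such that any $z$ distinct country–block pairs all fail with probability at most $\beta^z$.

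*Proof.* Statement 1) follows from Lemmas 3 and 4.

For 2), distinguish two causes of failure. The first is a shock above $K-2\Delta L$. These events are independent across pairs, each with probability at most $\beta_0=Tq(K-2\Delta L)$, where $\varepsilon\le\beta_0=\varepsilon^{1-o(1)}$. The second is an irregular edge or the absence of a launch. It has negligible probability and depends only on that block's rings and shocks within distance 4.

Let $D$ bound the sizes of balls of radius 8. The second cause has probability at most $\beta_0^{2D}$. Assign the first cause to $z'$ pairs and the second to $z-z'$ pairs. Among the latter choose $y\ge(z-z')/D$ pairs, any two of which lie in different blocks or at distance greater than 8. Discard the at most $Dy$ pairs of the first kind that lie within distance 8 of a chosen pair in the same block. The remaining events are independent, so the assignment has probability at most
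$$\beta_0^{2Dy}\beta_0^{z'-Dy}\le\beta_0^z.$$
Sum over the $2^z$ assignments and take $\beta=2\beta_0$. ∎

An ignition of $J$ in the first slot of a block is *completed at* $i\in J$ if it is followed by the event $\Lambda$ for $i$, and $i$ is undisturbed for the rest of the block. Given the ignition, this has probability $1-o(1)$. If the ignition is effective, completion makes $i$ great at the end of the block.

**Lemma 6 (Polarization).** Consider the stationary process, a country $i$ and a block. Outside a negligible event, if no member of $\{i\}\cup\mathcal A_i$ fails in the block, then one of them is great at its end. Moreover,
$$\Phi_K=\frac{\mathbb E_\pi|\mathcal G|}{n}+o(1),\qquad\Gamma_K=1-\Phi_K+o(1).\tag{3}$$

*Proof.* By Lemma 3, outside a negligible event, no edge meeting $\{i\}\cup\mathcal A_i$ has both powers above $L$ at the start of any trial. Some member of this set then has all its enemies at power at most $L$: take a member with power above $L$, or take $i$ if there is none.

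Choose this member by a fixed rule from the current state. The trial launches it with conditional probability at least $\rho$, so all trials are unsuccessful with probability at most $e^{-K}$. Lemmas 3 and 4 give the first claim.

Hence each country belongs to $\mathcal G\cup\mathcal A(\mathcal G)$ with probability at least $1-\varepsilon^{1-o(1)}$. By Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of countries do so. On that event,
$$\frac{|\mathcal G|}{n}\ge\frac{1-o(1)}{\Delta+1},\qquad \frac1n\sum_i\Big|\frac{p_i}K-\mathbb 1_{\{i\in\mathcal G\}}\Big|=o(1).$$
The indicator of $\mathcal G$ has mean $|\mathcal G|/n$ and Gini coefficient $1-|\mathcal G|/n$. This proves (3). ∎

### C. Proof of Theorem 1

The network is now fixed. Let $\mathcal M$ be the family of maximal independent sets. Let $\mathcal G_k$ be the set of great countries at time $kT$ in the stationary process, and write $\pi_I=\pi(\mathcal G=I)$. Lemmas 5 and 6 give
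$$\pi(\mathcal G\notin\mathcal M)\le\varepsilon^{1-o(1)}.\tag{4}$$

Fix a calm state and $J\in\mathcal M$. Let $z$ count the countries outside $J$ with power above $2L$. Give these level $K$, and give the other countries outside $J$ level $2L$. An ignition of $J$ completed at all its members forces $\mathcal G_1\supseteq J$, and hence $\mathcal G_1=J$. By (2) this has probability $\varepsilon^{z+o(1)}$. In particular, $\pi_J\ge\varepsilon^{n+o(1)}$.

For $I,J\in\mathcal M$, let $P(I,J)$ be the probability, given $\mathcal G_0=I$, that the first of $\mathcal G_1,\mathcal G_2,\dots$ lying in $\mathcal M$ equals $J$. This is a stochastic matrix. Decomposing the event $\mathcal G_0=J$ by the last earlier visit to $\mathcal M$ and using stationarity gives $\sum_I\pi_IP(I,J)=\pi_J$. We claim that
$$P(I,J)=\varepsilon^{|I\setminus J|+o(1)}.\tag{5}$$

If $\mathcal G_0=I$, every country outside $I$ has power at most $L$. Thus $z=|I\setminus J|$ above, which gives the lower bound.

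For the upper bound, suppose first that the return to $\mathcal M$ takes at most $n$ blocks and ends at $J$. Each member of $I\setminus J$ must fail in one of these blocks. By Lemma 5 this has probability at most $(n\beta)^{|I\setminus J|}$.

If the return takes longer, Lemma 6 shows that, outside a negligible event, each of the first $n$ blocks contains a failure. This has probability at most $(n\beta)^n$. Failures are independent of the initial state, and the negligible term remains negligible after division by $\pi_I$. This proves (5).

The Markov chain tree theorem [15] states that the invariant weight of a state of an irreducible finite chain is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the tree. In a tree directed toward $I$, reverse the path $J=I_0\to\dots\to I_r=I$. This is a bijection onto the trees directed toward $J$. By (5), it changes the exponent of $\varepsilon$, up to $o(1)$, by
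$$\sum_{k<r}\big(|I_{k+1}\setminus I_k|-|I_k\setminus I_{k+1}|\big)=|I|-|J|.$$
Therefore $\pi_J/\pi_I=\varepsilon^{|I|-|J|+o(1)}$. Together with (3) and (4), this proves the theorem. ∎

### D. Prosperity and frustration

**Theorem 2 (Effect of balance).** Under Assumption 1, let $\Phi=\lim_K\Phi_K=1-\lim_K\Gamma_K$.

1. $\Phi$ does not depend on the friendly relations, and adding a hostile relation never raises it.
2. On every network, $\Phi\ge\frac12-\frac{f^-}{2n}\ge\frac12-\frac f{2n}$.
3. If every country has exactly $d\ge1$ enemies, then
$$\frac{f^-}{dn}\le\frac12-\Phi\le\frac{f^-}{2n}.$$
In particular $\Phi\le\frac12$, with equality exactly when the hostile relations are balanced.

*Proof.* By Theorem 1, $\Phi=\alpha/n$, which gives 1). For 2), take a partition attaining $f^-$ and delete one endpoint of each hostile relation within a faction. Two independent sets remain, of total size at least $n-f^-$. For 3), split $\mathcal V$ into a maximum independent set and its complement. Exactly $dn/2-d\alpha$ hostile relations lie within factions, and this number is at least $f^-$. ∎

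**Remark 1.** Some assumption on the degrees is needed for balance to be optimal. Suppose $n\ge6$ and there are $2n-3$ hostile relations. The largest possible $\alpha$ is $n-2$. It is attained only when two mutual enemies are both hostile to everyone else, and such a network is unbalanced.

## IV. Large Networks at a Fixed Cap

Theorem 1 lets $K$ grow with the network fixed. The next result reverses the order.

**Theorem 3 (Large networks).** Let Assumption 1 hold and let $0<\delta<1/4$. There is $d_0$ such that, for every $d\ge d_0$, the following hold for all $K\ge K_0(d,\delta,q)$. In each case the friendly relations are arbitrary, and the conclusion holds with probability tending to one as $n\to\infty$ through even integers.

1. If $H$ is a uniformly random $d$-regular bipartite graph with sides of size $n/2$, then $\Phi_K\ge\frac12-\delta$ and $\Gamma_K\le\frac12+\delta$.
2. If $H$ is a uniformly random $d$-regular graph, then $\Phi_K\le\delta$ and $\Gamma_K\ge1-\delta$.

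Both ensembles converge locally to the $d$-regular tree. The first is balanced whenever friendships stay within its two sides.

We use the following standard expansion properties, proved in Appendix III. Put $h=n/2$, $\eta=10^{-3}$ and $\gamma=\eta/(4e)$.

**Lemma 7.** Fix $\theta\in(0,1)$ and a sufficiently large $d$. With probability tending to one, the graph in Statement 1) satisfies:

- **(E1)** $|\mathcal A(U)|\ge(1-\eta)d|U|$ for every subset $U$ of one side with $|U|\le\gamma h/d$.
- **(E2)** Any two sets of at least $\theta h$ countries on opposite sides are joined by an edge.

*Proof of Theorem 3.* For fixed $d\ge3$, a random $d$-regular graph has $\alpha\le2n(\ln d)/d$ with probability tending to one [16]. Since $|\mathcal G|\le\alpha$ and (3) is uniform in $n$, Statement 2) follows.

For Statement 1), put $\sigma=\min\{\delta,\gamma/40\}$ and $\theta=\sigma/100$. Take $d>40$ large enough for Lemma 7, and assume (E1) and (E2). Call a state *ordered* if one side has at most $\sigma h$ countries that are not great. Run the process for $N=\lceil\varepsilon^{-2}\rceil+1$ blocks. We show that, for $K$ large independently of $n$, and for $n$ large,
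$$\mathbb P(\text{ordered at time }NT)\ge\varepsilon^{0.03\sigma h}\quad\text{from every calm state},\tag{6}$$
$$\mathbb P(\text{not ordered at time }NT)\le\varepsilon^{0.04\sigma h}\quad\text{from every ordered state}.\tag{7}$$
In stationarity the flows into and out of the ordered set are equal, so $\pi(\text{not ordered})\le\varepsilon^{0.01\sigma h}$. An ordered state has $|\mathcal G|\ge(1-\sigma)n/2$. Thus (3) yields Statement 1).

*Step 1: Entering the ordered set.* By Lemma 3 and Markov's inequality, with probability at least $1/2$, at most $\theta h$ edges have both powers above $L$ at time $(N-1)T$. One side then has fewer than $2\theta h$ countries of power above $L$. Otherwise, deleting the endpoints of those edges would leave two sets contradicting (E2).

Ignite the whole opposite side, with level $K$ at these countries and level $2L$ elsewhere. By (2) this has probability at least $\varepsilon^{(2\theta+o(1))h}$. The ignition is completed at each member with probability $1-o(1)$. By Markov's inequality, the final state is ordered with conditional probability at least $1/2$. This proves (6).

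*Step 2: Private enemies.* Suppose that initially side $\mathcal V_1$ has at most $\sigma h$ countries that are not great, and call the other side $\mathcal V_2$. Put $a=\sigma h/d$ and $w=\lceil20a\rceil\le\gamma h/d$.

Let $W_0\subseteq\mathcal V_2$ consist of the countries with at least $d/4$ enemies that are initially not great. Then $|W_0|\le5a$. Indeed, a subset $U\subseteq W_0$ of size $\lfloor5a\rfloor+1$ would have
$$|\mathcal A(U)|\le da+\tfrac34d|U|<0.95\,d|U|,$$
contrary to (E1).

Let $W\subseteq\mathcal V_2$ have size $w$. A *private enemy* of $j\in W$ is a country whose only enemy in $W$ is $j$. Call $j$ *exposed* if it has at least $d/2$ private enemies. The total number of private enemies is at least $2|\mathcal A(W)|-dw\ge(1-2\eta)dw$. Hence at most $4\eta w\le a/10$ members of $W$ are not exposed.

*Step 3: Three unlikely events.* The following notions are relative to $W$ and depend only on rings and shocks.

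An exposed $j$ is *exceptional* if, for some $0\le k<N$, at least $d/4$ of its private enemies fail in block $k$ or block $k-1$. For $k=0$ only block 0 counts. Private enemies of different countries are distinct. By Lemma 5, any $z$ given countries are therefore all exceptional with probability at most
$$(N3^d\beta^{d/4})^z\le\varepsilon^{dz/5},$$
where we used $d>40$.

A *sweep* of an exposed $j$ is an ignition of its set of private enemies in the first slot of a block, completed at all of them, with level $K$ at $j$ and level $2L$ elsewhere. Each block contains a sweep of $j$ with probability at least $\varepsilon^{1+o(1)}$. This event depends only on that block's rings and shocks within distance 5 of $j$.

Consider the following events.

- Some $W$ has at least $a/4$ exceptional members. A union bound over $W$ and its subsets gives probability at most $4^h\varepsilon^{\sigma h/20}$.
- Some $W$ has at least $a/4$ exposed members with no sweep in blocks $0,\dots,N-2$. Among them we can choose at least $c_da$ at mutual distance greater than 10, where $c_d>0$. The probability is therefore at most $4^h\exp(-c_da\,\varepsilon^{-1+o(1)})$.
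- At least $0.4\sigma h$ members of $\mathcal V_1$ fail in block $N-1$. This has probability at most $2^h\beta^{0.4\sigma h}$.

For large $K$ these bounds sum to at most $\varepsilon^{0.04\sigma h}$. Assume that none of the three events occurs.

*Step 4: Remaining ordered.* Say that $j\in\mathcal V_2$ is *guarded* in a block if some enemy of $j$ is great at its start and does not fail in it. By Lemma 5, $p_j\le2L$ throughout that block. The same lemma gives:

**(P1)** If $i\in\mathcal V_1$ does not fail in a block and all its enemies are guarded there, then $i$ is great at its end.

Applying (P1) to private enemies gives:

**(P2)** Let $j\in W$ be exposed. If $j$ and all of $\mathcal V_2\setminus W$ are guarded in block $k-1$, but $j$ is unguarded in block $k$, then $j$ is exceptional.

We first show that fewer than $w$ countries are ever unguarded. Otherwise, let $W$ consist of the first $w$ of them, ordered by their first unguarded block. Take an exposed $j\in W\setminus W_0$, first unguarded in block $k$. If $k\ge1$, then $j$ is exceptional by (P2). If $k=0$, more than $d/4$ of its private enemies are initially great and all of these fail, so $j$ is again exceptional. Thus $W$ has at least $w-5a-a/10>a/4$ exceptional members, a contradiction.

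We may therefore choose $W$ of size $w$ containing every country that is ever unguarded. Let $j\in W$ be exposed, not exceptional, and swept in a block $k\le N-2$. The sweep is effective, because the other enemies of its private enemies lie outside $W$ and are guarded. All its private enemies are thus great at time $(k+1)T$. Since $j$ is not exceptional, it is guarded in block $k+1$. By (P2), it is guarded in every later block.

Consequently, at most $a/10+a/4+a/4=0.6a$ countries are unguarded in block $N-1$. By (P1), at most $0.6da+0.4\sigma h=\sigma h$ members of $\mathcal V_1$ are not great at time $NT$. This proves (7). ∎

**Remark 2.** The proofs never use the uniform choice among candidate rows. Theorems 1–3 hold for any selection rule that depends only on the current state and the activated country. In particular, they hold if countries choose best responses whenever Rule 2 applies.

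## V. Conclusion and Further Discussion

Under persistent long-tailed shocks and a high cap, the COPS dynamics on a fixed network select a largest set of mutually non-hostile great powers. Balanced hostility guarantees such a set of at least half the countries. When conflicts are evenly spread, no other arrangement does as well. This gives a precise form of the conclusion suggested in [1].

The results concern the stationary law of the perturbed chain. They do not describe the equilibrium first reached by the unperturbed dynamics, which is what [1] simulates. Stationarity may also be approached very slowly: by (7), order on a large bipartite network persists for a time exponential in $n$.

Friendships drop out of the limit because collapse cancels commitments and Rule 1 creates no new danger. A collapse that leaves other countries' allocations in place could give alliances a lasting role. That variant, and shocks with polynomial or exponential tails, remain open.

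## Appendix I: Proof of Lemma 2

For $Y\subseteq\mathcal A_i\setminus\{j\}$, a *$Y$-round* activates $i$ and then each member of $\mathcal A_i\setminus Y$ once. Form a word $\omega_{ij}$ by listing all such $Y$ in order of increasing size and giving each $\Delta^2+2$ consecutive rounds. With exponents denoting repetition, the required word is
$$i^{\Delta}\ \omega_{ij}\ j^{\,2\Delta+|\omega_{ij}|}\ \omega_{ji}.$$

Suppose neither $i$ nor $j$ collapses. All shocks are at least 2, so an activated country either collapses or is safe and gains a unit of power, subject to the cap. A country that has collapsed does so again at each later activation, and thus keeps power 1.

For large $K$, the initially weaker endpoint has power at most $K-\Delta$ throughout. If initially $p_i\ge p_j$, then $p_i\ge p_j+\Delta$ at the start of $\omega_{ij}$. Otherwise $p_j\ge p_i+\Delta$ at the start of $\omega_{ji}$. By symmetry consider the first case. The inequality $p_i\ge p_j+\Delta$ persists through $\omega_{ij}$, since each round activates $i$ before $j$, once each.

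Let $Z\subseteq\mathcal A_i\setminus\{j\}$ be the growing set of enemies that have collapsed during $\omega_{ij}$. We claim that if $Z=Y$ when the $Y$-rounds begin, then $Z$ grows during those rounds.

If not, these rounds contain no collapse. By Lemma 1, each aggressive update raises the number of precarious countries within distance 2 of $i$. There are at most $\Delta^2+1$ such countries, and neither quiet updates nor rings beyond distance 3 change their safety states. Some round therefore consists only of quiet updates.

The set $Z\cup\{j\}$ has total power at most $\Delta-1+p_j\le p_i$. By Statement 3) of Lemma 1, $i$ has more than $|Z|$ precarious enemies in the quiet round. One of them lies outside $Z$. It is still precarious when activated in that round, so it collapses. This contradiction proves the claim.

It follows by induction that $|Z|\ge k+1$ after all sets $Y$ of size $k$ have been used. Indeed, otherwise $Z$ would be constant and of size $k$ during that stage, and would equal one of those sets. Taking $k=|\mathcal A_i|-1$ contradicts $j\notin Z$. ∎

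## Appendix II: Proof of Lemma 4

Take $t=0$. Put $\varphi(\tau)=\min\{K,(m+\tau)/2\}$ and $\ell(\tau)=\sqrt{m+\tau}$. Let $\Lambda(i,0)$ require all edges at $i$ to be regular on $[0,2K]$, and require the following for every $\tau\in[0,2K]$.

1. Country $i$ rings at least $(\tau-m)/2$ times in $[0,\tau]$.
2. A shock received by $i$ at time $\tau$ is at most $\varphi(\tau)/2$.
3. For each enemy $j$, the interval $[\tau-\ell(\tau),\tau]\cap[0,\infty)$ contains at most $2\ell(\tau)$ rings of $j$. If $\tau\ge\ell(\tau)$, it also contains a duel on $\{i,j\}$.

Since $m\to\infty$, condition 1) holds with probability $1-o(1)$ by the strong law of large numbers. The expected number of violations of 2) is at most
$$4\int_{m/4}^\infty q(s)\,ds+2Kq(K/2)=o(1).$$
After rounding endpoints to integers, a union bound shows that 3) fails with probability at most $C\sum_{k\ge0}e^{-c\sqrt{m+k}}=o(1)$. Regularity fails with negligible probability.

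On this event, consider the process while $i$ has remained safe and has not collapsed. Condition 1) gives $p_i\ge\varphi(\tau)$. Condition 3) and Lemma 2 give, inductively in time, $p_j\le1+2\ell(\tau)\le K/2$ for every enemy $j$.

For large $K$ we have $\Delta(1+2\ell(\tau))\le\varphi(\tau)/2$ on $[0,2K]$. Hence $s_i\ge\varphi(\tau)/2$, and by 2) country $i$ stays safe and does not collapse. At time $2K$ it has power $K$. By regularity, each enemy collapsed in the last $L/3$ units of time and has power at most $1+2L/3\le L$. ∎

## Appendix III: Proof of Lemma 7

Use the bipartite pairing model. For fixed $d$ it is simple with probability bounded away from zero, and is uniform conditional on being simple [17]. It therefore suffices to prove both properties in this model.

Let $|U|=k\le\gamma h/d$, and reveal the $dk$ pairs at $U$ in turn. Each reaches an already reached vertex with conditional probability at most $2dk/h$. Failure of (E1) requires at least $\eta dk$ such repeats.

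Put $y=2edk/(\eta h)\le1/2$. A Chernoff bound and a union bound over the sets $U$ on one side give failure probability at most
$$\Big(\frac{eh}{k}\Big)^k y^{\eta dk}=\Big(\frac{2e^2d}{\eta}\,y^{\eta d-1}\Big)^k.$$
For large $d$ the base is at most $1/2$, and for each fixed $k$ it tends to zero as $h\to\infty$. The sum over $k$ thus tends to zero.

Finally, (E2) fails with probability at most $4^h(1-\theta)^{d\theta h}$, which tends to zero for large $d$. ∎

## References

[1] C. Zhang, Y. Li, and W. Mei, "Power allocation games on signed networks: Nash equilibria and coevolutionary dynamics," arXiv:2511.08033, 2025.

[2] Y. Li and A. S. Morse, "Games on signed graphs," *Automatica*, vol. 140, 2022.

[3] Y. Li, A. S. Morse, J. Liu, and T. Başar, "Countries' survival in networked international environments," in *Proc. IEEE Conf. Decision and Control*, 2017.

[4] D. Cartwright and F. Harary, "Structural balance: A generalization of Heider's theory," *Psychological Review*, vol. 63, 1956.

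[5] G. Vaccario, P. J. Górski, G. Andres, M. S. Mariani, and J. A. Hołyst, "Structural balance in complex networks: From measurement to dynamics, emergence and implications," arXiv:2611.21963, 2026.

[6] M. Kandori, G. J. Mailath, and R. Rob, "Learning, mutation, and long run equilibria in games," *Econometrica*, vol. 61, 1993.

[7] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[8] D. K. Levine and S. Modica, "Conflict, evolution, hegemony, and the power of the state," working paper, 2013.

[9] E. Bilancini, L. Boncinelli, and P. Marcos-Prieto, "Conflict initiation function shapes the evolution of persistent outcomes in group conflict," *European Economic Review*, vol. 161, 2024.

[10] L. Boncinelli and P. Pin, "Stochastic stability in best shot network games," *Games and Economic Behavior*, vol. 75, 2012.

[11] E. Mossel, D. Weitz, and N. Wormald, "On the hardness of sampling independent sets beyond the tree threshold," *Probability Theory and Related Fields*, vol. 143, 2009.

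[12] F. den Hollander, F. R. Nardi, and S. Taati, "Metastability of hard-core dynamics on bipartite graphs," arXiv:1710.10232, 2017.

[13] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Review of Economic Studies*, vol. 67, 2000.

[14] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Information Theory*, vol. 42, 1996.

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984, ch. 6.

[16] B. Bollobás, "The independence ratio of regular graphs," *Proc. American Mathematical Society*, vol. 83, 1981.

[17] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*. Cambridge University Press, 1999.
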